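# Approximation Bounds for Hierarchical Clustering with Random Ties: Single Linkage, Complete Linkage, and Random Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moseley and Wang showed that average linkage is a $\frac13$-approximation for their reward objective, while single and complete linkage can lose polynomial factors. Their counterexamples are unweighted graphs on which an adversary resolves ties. This paper asks what happens when ties are resolved at random. The separation disappears: on unweighted graphs, all three methods have worst-case expected ratio exactly $\frac13$. With randomly ordered edges, single linkage becomes Karger's contraction algorithm, and the main result concerns that algorithm on arbitrary weighted graphs. In expectation, its tree is at least as good as a random tree, both for the reward and for every admissible cost function. The proof gives an exact formula for the advantage, from which we obtain the ratio $\frac13+\Omega(n^{-1/2})$ on $n$ points. We also show that the ratio of average linkage is $\frac13+\Theta(n^{-1/2})$, improving the known guarantee of $\frac13+\Omega(n^{-2})$.

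## 1. Introduction

A hierarchical clustering arranges $n$ data points as the leaves of a binary tree. Each node represents the cluster of leaves below it, and a good tree places similar points together in small clusters.

**Agglomerative** methods build the tree by starting from singletons and repeatedly merging the two most similar clusters. They differ in how they score a pair of clusters. **Single linkage** uses the largest similarity between them, **complete linkage** the smallest, and **average linkage** the mean. None of these definitions says what to do when several pairs have the best score. On an unweighted graph, such ties are pervasive.

**Motivation:** Moseley and Wang (2023) introduced an objective that separates the three methods. They proved that average linkage earns a third of the optimum, while single and complete linkage may earn only fractions $O(n^{-1/3})$ and $O(1/n)$. Both negative results start from an unweighted graph and add multiples of a small $\epsilon$ to steer the ties in the wrong direction.

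Is the failure due to the algorithm or to the adversary? A natural test is to choose the perturbations at random. Single linkage then scans the edges in random order, which is the contraction algorithm of Karger (1993). That algorithm is usually studied for the last cut it produces. Here we study its whole tree.

**Problem Formulation:** The input is a graph $G$ with similarities $w_{ij}\ge0$ of total weight $W$. Let $T[i\vee j]$ be the smallest subtree of $T$ containing $i$ and $j$. The cost of Dasgupta (2016) and the reward of Moseley and Wang (2023) are
$$\mathrm{cost}_G(T)=\sum_{i<j}w_{ij}\,|\texttt{leaves}(T[i\vee j])|,\qquad \mathrm{reward}_G(T)=nW-\mathrm{cost}_G(T).$$
We compare the expected reward of an algorithm with the reward of an optimal tree $T^*$.

**Results:** *Random contraction* merges two clusters with probability proportional to the total weight between them. The main result is that it is a $\frac13$-approximation on every weighted graph. More generally, its expected cost is at most that of a random tree for every admissible cost function of Cohen-Addad et al. (2017).

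This is also an extremal statement about percolation. Open the edges at independent exponential times with rates $w_{ij}$, and independently sample one edge in proportion to its weight. The component in which its endpoints first meet has expected size at most $\frac23(n+1)$. Equality holds only for the uniformly weighted complete graph.

The guarantee does not follow merely from favoring heavy edges. If the rates are $w_{ij}^\alpha$ for any positive $\alpha\ne1$, the worst-case ratio tends to zero.

We then settle the tie-breaking question for the two rules of Section 2.1. Under either rule, single, complete and average linkage all have worst-case ratio exactly $\frac13$ on unweighted graphs. Random ties do not rescue bisecting $k$-means, and they do not give single or complete linkage a good ratio for the cost.

Finally, Moseley and Wang observed that the ratio of average linkage exceeds $\frac13$ by $\Omega(n^{-2})$. We show that the true worst-case excess is $\Theta(n^{-1/2})$, and that random contraction achieves at least the same order.

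**Related Work (This Cost Function):** A random tree is a $\frac13$-approximation (Moseley and Wang, 2023), and so is every tree that is locally optimal under interchanges (Jowhari, 2024). Charikar et al. (2019) proved that $\frac13$ is tight for average linkage, again using tie-breaking weights. Our examples for average linkage borrow their idea of making the algorithm merge across the natural clusters. Semidefinite programming gives larger ratios, such as $0.585$ (Alon et al., 2020). Our aim is to understand the classical methods, and we do not improve that constant.

**Related Work (Random Contraction):** The connection between contraction and random minimum spanning trees is classical (Karger, 1993; Karger and Stein, 1996). Gdalyahu et al. (2001) and Jenner et al. (2021) use contraction for clustering and segmentation. The latter also show that broad generalizations of it fail to find optimal normalized cuts. With uniform weights the process is the multiplicative coalescent (Aldous, 1997), and Aldous (2016) studies its giant component under general weights. We know of no earlier constant-factor guarantee for the reward of the contraction tree.

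## 2. Preliminaries

Let $V$ be the set of points, and assume $n\ge3$ and $W>0$. Write $w(A)$ for the weight inside $A$ and $w(A,B)$ for the weight between disjoint sets. Put $\bar w(A,B)=w(A,B)/(|A||B|)$.

In each triple of points, one pair is joined first, and the reward is the sum over triples of the weight of that pair. By a *random tree* we mean one whose distribution is invariant under relabeling. Its expected reward is $(n-2)W/3$, and so
$$\tfrac13(n-2)W\le\mathrm{reward}_G(T^*)\le(n-2)W.$$
Define $\mathrm{surplus}_G(T)=\mathrm{reward}_G(T)-\frac13(n-2)W$. An algorithm with nonnegative expected surplus is a $\frac13$-approximation.

We also use the decomposition of the reward into levels (see Charikar et al., 2019). Let $\Pi_k$ be the partition into the maximal clusters of $T$ with at most $k$ points. Then
$$\mathrm{reward}_G(T)=\sum_{k=1}^{n-1}\sum_{P\in\Pi_k}w(P),\qquad \sum_{k=1}^{n-1}\sum_{P\in\Pi_k}|P|^2=\frac{n^3-n}{3}.\tag{1}$$
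The second identity follows from the first, because every tree earns $\binom n3$ on the unit clique.

### 2.1 Random Tie-Breaking

We consider two rules for unweighted graphs.

- The **cluster rule** chooses uniformly among the pairs of clusters with the best score.
- The **edge rule** first adds an independent uniform number from $[0,n^{-4}]$ to the weight of each edge. Remaining ties are resolved by the cluster rule.

The perturbation is too small to reverse a strict comparison between scores. Objectives are always measured with the original weights.

### 2.2 Analyzing Agglomerative Algorithms

Merging $A$ and $B$ decides the first pair for exactly those triples with one point in $A$, one in $B$, and one in a third current cluster $C$. Hence
$$\mathrm{surplus}_G(T)=\frac13\sum_{\text{merges }A,B}\ \sum_{C\ne A,B}|A||B||C|\big(2\bar w(A,B)-\bar w(A,C)-\bar w(B,C)\big).\tag{2}$$
This restates the comparison of merge reward and merge cost in Moseley and Wang (2023).

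### 2.3 Admissible Cost Functions

For a function $g$ of two positive integers, let
$$\mathrm{cost}^g_G(T)=\sum_{\text{merges }A,B}w(A,B)\,g(|A|,|B|).$$
Following the characterization of Cohen-Addad et al. (2017, Theorem 3.4), call $g$ *admissible* if it is symmetric, is increasing in each argument, and gives all trees on any unit clique the same cost. Dasgupta's cost is the case $g(a,b)=a+b$.

Compare trees on a clique that differ only in the order in which they join three blocks of sizes $a,b,c$. This shows that, for admissible $g$,
$$K:=ab\,g(a,b)+(a+b)c\,g(a+b,c)\quad\text{is symmetric in }a,b,c.\tag{3}$$

## 3. A Theoretical Guarantee for Random Contraction

This section proves the main result. The algorithm is as follows.

```
Data: Points V, nonnegative weights w
Let π be the partition of V into singletons;
while some two clusters of π have positive weight between them do
    Draw a pair {A, B} of clusters with probability proportional to w(A, B);
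    Replace A and B by A ∪ B;
end
Merge any remaining clusters in an arbitrary order;
```
**Algorithm 1:** Random Contraction

Equivalently, each edge opens at an independent exponential time of rate $w_{ij}$, and the clusters are the components of the open edges. Thus Algorithm 1 is single linkage on the similarities $w_{ij}/\xi_{ij}$, where the $\xi_{ij}$ are independent standard exponentials.

**Theorem 1** *On every weighted graph, the tree $T$ produced by Algorithm 1 satisfies*
$$\mathrm E[\mathrm{reward}_G(T)]\ge\tfrac13(n-2)W\ge\tfrac13\,\mathrm{reward}_G(T^*).$$
*The first inequality is strict unless all pairs have the same weight. Moreover, for every admissible $g$, $\mathrm E[\mathrm{cost}^g_G(T)]$ is at most the expected cost of a random tree.*

The argument for average linkage does not apply, since a step can contribute negatively to (2) even in expectation. For example, suppose the clusters are two singletons, joined by weight $1$, and a cluster of size $c>2$, joined to each by weight $2$. The expected contribution is $(4-2c)/15$.

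We instead use the idea behind the method of conditional expectations. Let *uniform contraction* be the process that merges $A$ and $B$ with probability proportional to $|A||B|$. Our potential is the expected cost of finishing the tree by uniform contraction. The advantage of this choice is that the two processes commute.

For a partition $\pi$, let $\pi\vee ij$ be the result of merging the clusters of $i$ and $j$, which is $\pi$ itself if they coincide. For a function $F$ on partitions, define
$$(L_wF)(\pi)=\sum_{i<j}w_{ij}\big(F(\pi\vee ij)-F(\pi)\big).$$
Define $L_1$ in the same way with every weight equal to $1$. The maps $\pi\mapsto\pi\vee ij$ commute, so $L_wL_1=L_1L_w$. Summing over unordered pairs of clusters of $\pi$, put
$$u(\pi)=\sum_{\{A,B\}}|A||B|\,w(A,B)\,g(|A|,|B|),\qquad v(\pi)=\sum_{\{A,B\}}w(A,B)^2\,g(|A|,|B|).$$
These are the rates at which uniform contraction and random contraction incur cost.

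**Lemma 2** *If $g$ is admissible, then $Q:=L_1v-L_wu$ is nonnegative on every partition. For $g(a,b)=a+b$,*
$$Q(\pi)=\sum_{A\in\pi}|A|\sum_{\{B,C\}\subseteq\pi\setminus\{A\}}\big(|C|\,w(A,B)-|B|\,w(A,C)\big)^2.\tag{4}$$

**Proof** Take clusters $A,B,C$ of sizes $a,b,c$, and write
$$x=w(B,C)=bcX,\qquad y=w(A,C)=acY,\qquad z=w(A,B)=abZ.$$
The merge of $A$ and $B$ has coefficient $ab$ in $L_1$ and $z$ in $L_w$. It deletes the term of $\{A,B\}$ from $v$ and from $u$. Both deletions contribute $-abz^2g(a,b)$, so they cancel in $Q$. The merge also changes the terms involving each third cluster $C$, and this contributes
$$\begin{aligned}&ab\big[(x+y)^2g(a+b,c)-x^2g(b,c)-y^2g(a,c)\big]\\&\quad-z\big[(a+b)c(x+y)\,g(a+b,c)-bcx\,g(b,c)-acy\,g(a,c)\big].\end{aligned}$$
Hence $Q$ is a sum over triples of clusters. The term $Q_{ABC}$ of a triple is the sum of this expression and its two analogues.

Define
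$$\begin{aligned}\Delta_A&=b(Z-X)+c(Y-X),\\ \Delta_B&=a(Z-Y)+c(X-Y),\\ \Delta_C&=a(Y-Z)+b(X-Z),\end{aligned}$$
so that $\Delta_A+\Delta_B+\Delta_C=0$. In $Q_{ABC}$, the coefficient of $g(a+b,c)$ is
$$(x+y)\big[ab(x+y)-(a+b)cz\big]=abc\,(x+y)\Delta_C.$$
The coefficient of $g(a,b)$, which comes from the other two merges, is
$$z\,(aby-acz)+z\,(abx-bcz)=abc\,z\Delta_C.$$
Let $\Gamma_C=z\,g(a,b)+(x+y)\,g(a+b,c)$ be the cost of joining the three clusters with $C$ last, and define $\Gamma_A,\Gamma_B$ likewise. We have shown that
$$Q_{ABC}=abc\,(\Delta_A\Gamma_A+\Delta_B\Gamma_B+\Delta_C\Gamma_C).\tag{5}$$

For $g(a,b)=a+b$ we have $\Gamma_C=(a+b+c)(x+y+z)-abcZ$. The first term is common to all three $\Gamma$'s and cancels in (5). What remains is
$$Q_{ABC}=(abc)^2\big[a(Y-Z)^2+b(X-Z)^2+c(X-Y)^2\big],$$
which gives (4).

Now let $g$ be any admissible function. Subtracting a constant from $g$ changes the three $\Gamma$'s equally, so it leaves (5) unchanged. It also preserves monotonicity and (3). For the triple at hand we may therefore assume $K=0$.

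Write $g_A=g(b+c,a)$, $g_B=g(a+c,b)$ and $g_C=g(a+b,c)$. Then $\Gamma_C=ZK+c\,g_C\Delta_C=c\,g_C\Delta_C$. By (3), the same holds for $A$ and $B$, so
$$Q_{ABC}=abc\,\big(a\,g_A\Delta_A^2+b\,g_B\Delta_B^2+c\,g_C\Delta_C^2\big).$$
If $g_A,g_B,g_C\ge0$, we are done. Otherwise, say $g_C<0$. Since $K=0$,
$$g(a,b)=-\frac{(a+b)c}{ab}\,g_C>0.$$
Monotonicity gives $g_A,g_B\ge g(a,b)$. By Cauchy–Schwarz,
$$a\,g_A\Delta_A^2+b\,g_B\Delta_B^2\ge g(a,b)\,\frac{ab}{a+b}\,(\Delta_A+\Delta_B)^2=-c\,g_C\Delta_C^2.$$
Thus $Q_{ABC}\ge0$ in this case too. ■

**Proof of Theorem 1** Work in the finite-dimensional space of functions that vanish on the one-cluster partition. It contains $u$ and $v$, and both $L_1$ and $L_w$ preserve it. Let $N(\pi)$ and $W(\pi)$ be the number and the total weight of the pairs separated by $\pi$. Define
$$(RF)(\pi)=\mathrm E\sum_{\pi'}\frac{F(\pi')}{N(\pi')},$$
where $\pi'$ runs over the partitions with at least two clusters visited by uniform contraction started at $\pi$, including $\pi$ itself.

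Conditioning on the first step gives $-L_1RF=F$. Hence $R=(-L_1)^{-1}$, and so $R$ commutes with $L_w$. By its definition, $R$ preserves nonnegativity.

The potential $\Phi=Ru$ is the expected cost of finishing by uniform contraction. By Lemma 2,
$$v+L_w\Phi=-RL_1v+RL_wu=-RQ\le0.$$
When Algorithm 1 is at $\pi$ and $W(\pi)>0$, the expected cost of its next merge plus the expected change in $\Phi$ equals $(v+L_w\Phi)(\pi)/W(\pi)$. When $W(\pi)=0$, the potential is zero and the remaining merges are free. Let $\pi_0$ be the partition into singletons. Summing over the steps gives
$$\mathrm E[\mathrm{cost}^g_G(T)]=\Phi(\pi_0)-\mathrm E\sum_{\pi}\frac{(RQ)(\pi)}{W(\pi)}\le\Phi(\pi_0),\tag{6}$$
where $\pi$ runs over the partitions with $W(\pi)>0$ visited by Algorithm 1.

Uniform contraction from $\pi_0$ produces a random tree, so (6) proves the claim for admissible costs. Taking $g(a,b)=a+b$ gives the bound on the reward. By (4), $Q(\pi_0)>0$ unless all weights are equal, which proves strictness. ■

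Equation (6) has a useful integral form. Let $\pi_{s,t}$ be the partition into components of the random graph that contains each pair independently with probability $1-e^{-sw_{ij}-t}$. It arises by running random contraction for time $s$ and then uniform contraction for time $t$. The mean holding times of these processes are $1/W(\pi)$ and $1/N(\pi)$, and $Q(\pi)=0$ when $W(\pi)=0$. With $Q$ as in (4), we obtain
$$\mathrm E[\mathrm{surplus}_G(T)]=\int_0^\infty\!\!\int_0^\infty\mathrm E[Q(\pi_{s,t})]\,ds\,dt.\tag{7}$$

**Corollary 3** *On unweighted graphs, single linkage with the edge rule is a $\frac13$-approximation in expectation.*

**Proof** The algorithm scans the edges in uniformly random order. No edge between distinct current clusters has been scanned, so each such edge is equally likely to cause the next merge. This is Algorithm 1. ■

## 4. Complete Linkage and the Cluster Rule

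The remaining positive results on tie-breaking follow directly from (2).

**Theorem 4** *Suppose that at each step, conditioned on its earlier random choices, an algorithm merges $A$ and $B$ with probability $p_{AB}$. If $\bar w(A,B)>\bar w(A,C)$ always implies $p_{AB}\ge p_{AC}$, then its expected surplus is nonnegative.*

**Proof** The expected contribution of a step to (2) is
$$\frac13\sum_A\sum_{\{B,C\}}|A||B||C|\,(p_{AB}-p_{AC})\big(\bar w(A,B)-\bar w(A,C)\big),$$
where $A,B,C$ are distinct clusters. Every term is nonnegative. ■

**Corollary 5** *On unweighted graphs, single, complete and average linkage are $\frac13$-approximations in expectation under either rule.*

**Proof** The best pairs for single linkage are those with $\bar w>0$, and for complete linkage those with $\bar w=1$. If no such pair exists, all pairs are tied. So Theorem 4 applies to both under the cluster rule. Under the edge rule, complete linkage chooses either a pair with $\bar w=1$ or a uniform pair, and Theorem 4 applies again. Average linkage always maximizes $\bar w$. The remaining case is Corollary 3. ■

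## 5. The Advantage over One Third

We now bound how far the worst-case ratios lie above $\frac13$.

**Theorem 6** *There is a constant $\gamma>0$ such that, for all large $n$ and all weighted graphs on $n$ points,*
$$\mathrm E[\mathrm{reward}_G(T)]\ge\Big(\frac13+\frac{\gamma}{\sqrt n}\Big)\mathrm{reward}_G(T^*)$$
*holds both for random contraction and for average linkage with arbitrary tie-breaking.*

**Proof** Write $\mathrm{cost}_G(T^*)=\sigma W$, so the optimal reward is $(n-\sigma)W$. If $\sigma>\sqrt n$, nonnegative surplus already gives the ratio
$$\frac{n-2}{3(n-\sigma)}\ge\frac13+\frac{\sigma-2}{3n}.$$
So assume $\sigma\le\sqrt n$. It suffices to show that the expected surplus is $\Omega(nW/\sigma)$.

Call a pair *short* if $T^*[i\vee j]$ has at most $2\sigma$ leaves. By Markov's inequality, short pairs carry weight at least $W/2$. Each point lies in at most $2\sigma$ of them. Let $d_i$ be the weighted degree of $i$.

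*Random contraction.* Call an ordered pair $(i,j)$ *heavy* if it is short and $w_{ij}>8d_i/n$. Ordered short pairs have total weight at least $W$. Those that are not heavy have total weight at most $32\sigma W/n$. For large $n$, heavy pairs therefore have total weight at least $W/2$.

Suppose $(i,j)$ is heavy, both points are singletons of $\pi$, and some cluster $C$ has at least $n/4$ points. The term of (4) with $A=\{i\}$ and $B=\{j\}$ is then at least
$$(nw_{ij}/4-d_i)^2\ge(nw_{ij}/8)^2.$$
Different heavy pairs give different terms.

In $\pi_{s,t}$, both points are singletons with probability at least $e^{-s(d_i+d_j)-2nt}$. The graph on the other $n-2$ points is independent of this event. If all its components have fewer than $n/4$ points, it has an empty cut with at least $n/4$ points on each side. For $t\ge16/n$, this has probability at most $2^ne^{-tn^2/16}\le\frac12$. Integrating (7) over $s\ge0$ and $t\ge16/n$ gives
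$$\mathrm E[\mathrm{surplus}_G(T)]\ge\Omega(n)\sum_{(i,j)\text{ heavy}}\frac{w_{ij}^2}{d_i+d_j}\ge\Omega(n)\,\frac{(W/2)^2}{8\sigma W}.$$
The last step uses Cauchy–Schwarz and $\sum_{\text{heavy}}(d_i+d_j)\le8\sigma W$.

*Average linkage.* Let $\lambda_i$ be the score of the merge in which $i$ stops being a singleton. Then $w_{ij}\le\max(\lambda_i,\lambda_j)$, since the pair $i,j$ was available at the earlier of the two merges. Summing over short pairs gives $\sum_i\lambda_i\ge W/(4\sigma)$.

In (2), both $\bar w(A,B)-\bar w(A,C)$ and $\bar w(A,B)-\bar w(B,C)$ are nonnegative. Keep only the differences that belong to a singleton side $\{i\}$. With their coefficients $|A||B||C|$, they sum to at least
$$\sum_{C\ne\{i\}}|C|\big(\lambda_i-\bar w(\{i\},C)\big)=(n-1)\lambda_i-d_i,$$
where the term of the merge partner is zero. Thus
$$3\,\mathrm{surplus}_G(T)\ge\frac{(n-1)W}{4\sigma}-2W=\Omega(nW/\sigma).\qquad■$$

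For average linkage, this order is exact.

**Lemma 7** *For every large $n$, there is a weighted graph on $n$ points on which every run of average linkage has ratio $\frac13+O(n^{-1/2})$.*

**Proof** Let $r$ be the largest power of two with $r^4\le n$, and let $m=\lfloor n/(2r^2)\rfloor$. Both $r^2$ and $m$ are $\Theta(\sqrt n)$. For $x,y\in[r]$ and $i\in[m]$, create a left point and a right point labeled $(x,y,i)$. The remaining $O(\sqrt n)$ points are isolated.

The $2m$ points with given $(x,y)$ form a *block*, with a unit edge between each left and each right point. Block edges have total weight $W_0=r^2m^2$. Join the left points into paths by varying $x$, and the right points into paths by varying $y$. The $p$-th edge of each path has weight $1+1/a$, where $a$ is the largest power of two dividing $p$.

Two disjoint subpaths are joined by at most one edge. Suppose the clusters on the paths are dyadic intervals of length $a$ or $2a$, with $a<r$ and some of length $a$. Sibling intervals of length $a$ score $(1+1/a)/a^2$, and all other pairs score less. By induction, every path becomes a cluster of $T$.

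Each left path is joined to each right path by one block edge. So a cluster $P$ of $T$ contains at most $|P|^2/(4r^2)$ block edges. By (1), block edges earn at most
$$\frac{n^3}{12r^2}=\Big(\frac13+O(n^{-1/2})\Big)nW_0.$$
Path edges earn at most $2n^2=O(n^{-1/2})\,nW_0$. A tree that first assembles each block earns at least $(n-2m)W_0$. ■

## 6. Negative Results

This section shows that the constants in Corollary 5 cannot be improved, as summarized in Table 1. It then treats the cost objective and other contraction rates.

| Algorithm | Earlier bound, adversarial ties | Unweighted graphs, random ties |
|---|---|---|
| Single Linkage | $O(n^{-1/3})$ | $1/3$ [Cor. 5, Thm. 10] |
| Average Linkage | $1/3$ | $1/3$ [Cor. 5, Thm. 11] |
| Complete Linkage | $O(1/n)$ | $1/3$ [Cor. 5, Thm. 12] |
| Bisecting $k$-Means | $O(n^{-1/2})$, weighted | $O(1/n)$ [Thm. 13] |

**Table 1:** Worst-case ratios for the reward. The earlier bounds are from Moseley and Wang (2023) and Charikar et al. (2019).

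### 6.1 Base Counterexample Graphs

Both graphs below are unweighted.

**Definition 8 (Apex Clique Graph)** *The $(k,m)$-apex clique graph has $k$ disjoint cliques of size $m$, together with $r=\lceil\sqrt m\rceil$ apex vertices adjacent to all other vertices.*

**Definition 9 (Linked Incidence Graph)** *Let $q$ be a prime. For each $i\in[q]$, copy $i$ contains:*

- *a hub $(i,p)$ for every point $p\in\mathbb F_q^3$;*
- *a line vertex $(i,\ell)$ for every affine line $\ell$, joined by incidence edges to the hubs $(i,p)$ with $p\in\ell$;*
- *one pendant vertex attached to each line vertex.*

*In addition, every point $p$ has $4q$ connectors, each adjacent to all $q$ hubs of $p$.*

### 6.2 Single Linkage and the Reward Objective

We use the following theorem of Erdős and Rényi (1960). For fixed $c>1$, with high probability $G(m,c/m)$ has one giant component of size $(\rho(c)+o(1))m$, and all its other components have size $O(\log m)$. Here $\rho$ is an increasing bijection from $(1,\infty)$ to $(0,1)$.

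**Theorem 10** *For every $\delta>0$, there is an unweighted graph on which single linkage has expected ratio at most $\frac13+\delta$ under either rule.*

**Proof** Take the $(k,m)$-apex clique graph with $k$ a large constant and $m\to\infty$. Assembling each clique first earns at least $(1-1/k-o(1))nW$. The apex vertices account for $o(n)$ points and $o(W)$ edges. It therefore suffices to show that, for any three distinct clique vertices $x,y,z$, the pair $x,y$ is joined first with probability at most $\frac13+o(1)$.

*Edge rule.* Order the edges by independent uniform labels in $[0,1]$. Fix an integer $J$. For $1\le j<J$, let $H_j$ consist of the edges with label at most $\rho^{-1}(j/J)/m$. With high probability, the following hold for all $j$:

- Each clique has a giant in $H_j$, and these giants are nested as $j$ grows.
- The $k$ giants are connected in $H_j$. Indeed, each apex independently touches all of them with probability bounded away from zero.
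- If one of $x,y,z$ is outside its giant, its component contains no apex and neither of the other two. Indeed, its component within the clique has size $O(\log m)$.

Give a vertex rank $j$ if it first belongs to its giant in $H_j$, and rank $J$ if there is no such $j$. By symmetry within cliques, the ranks of $x,y,z$ are asymptotically independent and uniform on $[J]$. If they are distinct, the two vertices of smaller rank are joined first. The probability in question is thus at most $\frac13+3/J+o(1)$, and $J$ is arbitrary.

*Cluster rule.* Each step merges a uniformly random adjacent pair of clusters. An *apex cluster*, meaning one that contains an apex, is adjacent to all other clusters. Run the process until $r'=\lceil\sqrt r\rceil$ apex clusters remain.

While there are $j$ apex clusters, $\binom j2$ of the available merges reduce their number, and at most three join two of $x,y,z$. So two of these vertices meet during this period with probability at most $\sum_{j>r'}3/\binom j2=o(1)$.

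A cluster without an apex has $j$ available merges that give it one. So the cluster of $x$ still lacks an apex at the end with probability
$$\prod_{j=r'+1}^{r}\frac{\binom j2}{\binom j2+j}=\frac{r'(r'+1)}{r(r+1)}=o(1).$$
With high probability, then, $x,y,z$ lie in three distinct apex clusters. The rule depends only on adjacency, so these clusters are interchangeable. Each pair is joined first with conditional probability $\frac13$. ■

### 6.3 Average Linkage and the Reward Objective

For average linkage, no method of breaking ties improves the constant.

**Theorem 11** *On the linked incidence graph, every run of average linkage has ratio at most $\frac13+O(q^{-1/2})$.*

**Proof** Put $h=q^3$ and $\eta=q^{-1/2}$. Let $M=q^3(q^2+q+1)$ be the number of line vertices. Then $n=2M+5qh=(2+O(1/q))M$. There are $qM$ incidence edges and at most $5M$ other edges. Assembling each copy first earns at least $(1-1/q)nqM$. It suffices to show that average linkage earns at most $(\frac13+O(\eta))nqM$ on incidence edges.

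*The order of merges.* The graph is bipartite, so the algorithm begins by merging a maximal matching. Every hub is matched, since otherwise it would have an unmatched connector. Every line vertex is matched, either to a hub or to its pendant. In the latter case, call the matched pair a *packet*.

The *core* $K_p$ consists of the hubs and connectors of $p$, the line vertices matched to those hubs, and their pendants. Thus $5q\le|K_p|\le7q$, and the cores and packets partition $V$. A *column* of $p$ is $K_p$ together with some packets, possibly none, whose lines contain $p$.

We claim that from now on every cluster is one of the following:

- a packet;
- a proper subset of a core;
- a column;
- a union of several columns that is adjacent to no remaining packet.

Assume this holds before a merge. The graph is connected, so the merge joins adjacent clusters. No two packets are adjacent.

Let the cluster $A$ be a subset of $K_p$ or a column of $p$, and let $B$ be a cluster disjoint from $K_p$. If $B$ is an adjacent packet, then $\bar w(A,B)=1/(2|A|)$.

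If $B$ is not a packet, each edge between $A$ and $B$ joins the core or column of $p$ to that of some $p'\ne p$, within some copy $i$. Its line vertex represents the unique line through $p$ and $p'$, so $i$ and $p'$ determine the edge. Moreover, the hub $(i,p')$ lies in $B$. Hence $w(A,B)$ is at most the number of hubs in $B$. Hubs form at most half of any cluster and at most a fifth of any column. Therefore
$$\bar w(A,B)\le\frac1{2|A|},\quad\text{strictly if $B$ consists of columns.}\tag{8}$$

Suppose $A$ is a proper subset of $K_p$, and let $A'=K_p\setminus A$. If $A$ has no hub, it has no neighbor outside $K_p$. If $A'$ has no hub, each vertex of $A'$ has a neighbor in $A$. If both have hubs, each connector supplies an edge between them, so $w(A,A')\ge4q>|A'|/2$. In the last two cases, some cluster within $A'$ scores more than $1/(2|A|)$ with $A$. By (8), in all three cases $A$ can merge only inside its core.

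Also by (8), a column adjacent to a remaining packet cannot merge with a cluster made of other columns. This proves the claim. Let $C_p$ be the largest column of $p$ that occurs. These clusters partition $V$, and each has size $O(q^3)=O(n/q^2)$.

*The columns are balanced.* For a set $S$ of points and a uniformly random line $\ell$,
$$\mathrm E|\ell\cap S|=q|S|/h,\qquad \mathrm{Var}\,|\ell\cap S|\le q|S|/h.\tag{9}$$
The variance bound holds because two given points both lie on $\ell$ with probability $\frac{q(q-1)}{h(h-1)}\le(q/h)^2$.

Let $S=\{p:|C_p|<(1-\eta)n/h\}$. A packet always joins a smallest adjacent cluster. So a packet whose line meets $S$ joins a column of size less than $(1-\eta)n/h$. Each column receives at most $(1-\eta)n/(2h)$ such packets.

At most $qh\le M/q$ line vertices lie in cores. It follows that a fraction at least $\eta-O(1/q)$ of the lines miss $S$. By (9) and Chebyshev's inequality, $|S|=O(\eta h)$. Since $\sum_p|C_p|=n$,
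$$\sum_p\Big|\frac1h-\frac{|C_p|}n\Big|\le2\Big(\eta+\frac{|S|}h\Big)=O(\eta).\tag{10}$$

*The reward.* In (1), the levels $k<\max_p|C_p|$ contribute $O(nqM/q^2)$. At any other level, each part $P$ is the union of the $C_p$ over a set $S_P$ of points. It contains $M_P\le|P|/2$ line vertices. By (9) and Cauchy–Schwarz, the number of incidence edges inside $P$ is at most
$$M_P\,\frac{q|S_P|}h+\sqrt{M_P\,M\,\frac{q|S_P|}h}.$$
Over all $P\in\Pi_k$, the square roots sum to at most $M\sqrt q=\eta qM$. By (10), the first terms sum to at most $\frac q{2n}\sum_P|P|^2+O(\eta qM)$. Summing over levels with (1), incidence edges earn at most
$$\frac{qn^2}6+O(\eta\,nqM)=\Big(\frac13+O(\eta)\Big)nqM.\qquad■$$

### 6.4 Complete Linkage and the Reward Objective

**Theorem 12** *On $k$ disjoint stars with $k$ leaves each, complete linkage has expected ratio at most $\frac13+O(1/k)$ under either rule.*

**Proof** The algorithm first merges each center with one leaf. From then on all scores are zero, so all merges are uniform. By symmetry, each remaining edge earns at most $n/3$ in expectation. The expected reward is at most $kn+nW/3$, where $W=k^2$. Assembling each star first earns at least $(1-1/k)nW$. ■

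### 6.5 Bisecting k-Means and the Reward Objective

As in Moseley and Wang (2023), bisecting $k$-means chooses the split that maximizes $w(A)/|A|+w(B)/|B|$. We use one of their clique star graphs.

**Theorem 13** *There are arbitrarily large unweighted graphs on which bisecting $k$-means has ratio $O(1/n)$, however ties are broken.*

**Proof** Take a clique on six centers, and attach $(n-6)/6$ leaves to each center. Separating the centers from the leaves scores $5/2$.

Consider any split, and let its larger side $B$ contain $b$ centers. Then
$$\frac{w(B)}{|B|}\le\min\Big(1,\frac b3\Big)+o(1),\qquad\frac{w(A)}{|A|}\le\max\Big(1,\frac{5-b}2\Big).$$
For $b\ge1$, the score is at most $7/3+o(1)$. For $b=0$, it is $(15+j)/(6+j)$, where $j$ is the number of leaves in $A$. So for large $n$ the unique best split cuts every leaf edge. The reward is at most $15n$, while the optimum is at least $(n-2)W/3=\Omega(n^2)$. ■

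### 6.6 Single and Complete Linkage and the Cost Objective

**Theorem 14** *On unweighted graphs and under either rule, the worst-case expected ratio for Dasgupta's cost is $\Omega(n^{1-1/r})$ for single linkage, for every fixed integer $r\ge2$. It is $\Omega(n)$ for complete linkage.*

**Proof** For single linkage, take the complete $d$-ary tree of depth $r$. On a tree, both rules contract the edges in uniformly random order. Let $y,z$ be distinct leaves. With probability at least $1/(2r)$, the edge at $y$ is the last on the path from $y$ to $z$, and then $z$ counts toward its cost. So the expected cost is $\Omega(n^2)$. Clustering the subtrees recursively costs at most $dn$ per level, which is $O(n^{1+1/r})$ in total.

For complete linkage, take $n/3$ disjoint stars with two leaves each. As in Theorem 12, one edge of each star has expected cost at least $2n/3$. The optimum is $O(n)$. ■

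### 6.7 Other Contraction Rates and the Reward Objective

**Theorem 15** *Let $\varphi(0)=0$ and $\varphi(x)>0$ for $x>0$. Run Algorithm 1 on the weights $\varphi(w_{ij})$, and measure the reward with $w$. This is a constant-factor approximation if and only if $\varphi(x)/x$ lies between two positive constants for all $x>0$.*

**Proof** If $\alpha\le\varphi(x)/x\le\beta$, applying Theorem 1 to $\varphi(w)$ gives expected reward at least $\frac{\alpha}{3\beta}(n-2)W$.

Otherwise, for arbitrarily small $\delta$ there are weights $w_1,w_2$ with $\varphi(w_1)/w_1=\delta^{-4}\varphi(w_2)/w_2$. Choose positive integers $d_1,d_2$ with
$$\delta^{-2}\le\frac{d_1\varphi(w_1)}{d_2\varphi(w_2)}\le2\delta^{-2}.$$
Then $d_1w_1\le2\delta^2d_2w_2$. Take $\max(d_1,d_2)$ hubs and add:

- $\lceil\sqrt m\rceil$ vertices, each joined to all hubs with weight $w_1$;
- $m$ *fast* vertices, each joined to $d_1$ hubs with weight $w_1$;
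- $\lceil\delta m\rceil$ *slow* vertices, each joined to $d_2$ hubs with weight $w_2$.

Let $m\to\infty$. All but a fraction $O(\delta)$ of the vertices are fast, and all but a fraction $O(\delta)$ of the weight is on edges at slow vertices.

In continuous time, the hubs become connected within time $o(1)$ with high probability. A given fast vertex opens its first edge before a given slow vertex with probability at least $1-\delta^2$. So, with probability at least $1-\delta^2-o(1)$, the slow vertex first merges into a cluster that contains all the hubs and that fast vertex. Each edge at a slow vertex therefore earns $O(\delta n)$ per unit weight in expectation. The expected reward is $O(\delta nW)$, while the optimum is at least $(n-2)W/3$. ■

## 7. Conclusion

On unweighted graphs, the worst-case gap in reward between average linkage and the other two classical linkages is entirely due to tie-breaking (Corollary 5 and Theorems 10–12). On weighted graphs, single linkage gains the same guarantee once each similarity is divided by an independent exponential variable (Theorem 1).

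Several questions remain. Is the worst-case ratio of random contraction $\frac13+O(n^{-1/2})$, or does it beat average linkage in this second term? Theorem 1 compares the mean size of the cluster in which an edge is contracted with the mean for the complete graph. Does the comparison extend to the whole distribution? Finally, the edge rule leaves non-edges unperturbed. Perturbing them too does not affect our results for single or average linkage, but we do not know whether complete linkage keeps its guarantee.
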